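# Independent Learning in Monotone Mean-Field Games at the Optimal Last-Iterate Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player stochastic games in which every player controls its own Markov chain, and rewards depend on the empirical distribution of the population through a Lasry–Lions monotone function. The kernel and the rewards are unknown. A player sees only its own states, actions and noisy rewards, along a single trajectory. We give an algorithm without communication such that, with high probability, the policy profile in use at every time $t$ is an $\widetilde O(t^{-1/2}+N^{-1/2})$-Nash equilibrium of the unregularized $N$-player game. The hidden factors are polynomial in the parameters of a single player's problem. The exponent of $t$ is optimal, and $N^{-1/2}$ is the error that the exact mean-field equilibrium can itself incur. Earlier guarantees for independent learners required a contraction condition or a game without states. For episodic games whose states are all reachable, we obtain Nash regret $\widetilde O(M^{1/2}+MN^{-1/2})$ over $M$ episodes, where the best bound known to us was $\widetilde O(M^{11/12}+MN^{-1/6})$. The algorithm weights a payoff of age $j$ by about $j^{-1/2}$. Our main tool is a stability lemma showing that, for monotone problems, this rule amplifies arbitrary persistent errors by only a logarithmic factor.

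## 1 Introduction

A driver in a city, or a battery owner in an electricity market, interacts with thousands of others and observes almost none of them. Mean-field games model such systems by letting each reward depend on the distribution of the population (Huang et al., 2006; Lasry and Lions, 2007). Their equilibria are credible predictions only if the participants can find them. Can players who see nothing but their own states and payoffs reach an equilibrium? Can they do so as quickly as each could solve its own control problem in a fixed environment?

Some structure is needed, since computing mean-field equilibria is PPAD-hard in general (Yardim et al., 2024). One common assumption is that a best-response map is a contraction. This typically holds only after strong regularization, which changes the equilibrium (Cui and Koeppl, 2021). The other is Lasry–Lions monotonicity, which expresses aversion to crowding and covers both congestion and zero-sum competition. To our knowledge, no finite-time equilibrium guarantee was known for independent learners in unregularized monotone games with states. Even without states, the known rates were well short of the single-agent rate.

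The obstacle is the amplification of errors. Gradient play can cycle in a monotone game, and the usual remedy is a regularizer of weight $\mu$. The usual analysis then turns a payoff error $\beta$ into an equilibrium error $\mu+\beta/\mu$, which is at least $\sqrt\beta$. A finite population creates errors of order $N^{-1/2}$, and estimated dynamics create errors of order $t^{-1/2}$. Neither has mean zero, so this approach stops at fourth roots.

We avoid the loss in two steps. First, a player's policy need not be accurate to order $t^{-1/2}$. It is enough that the population be accurate and that the player rarely use clearly inferior actions. We therefore let each player's occupancy measure respond linearly to its sampling noise, so that the noise cancels across the population. Second, we replace the running sum of gradients by a half-order sum, with weights that decay like the inverse square root of age. Individual noise then has only logarithmic variance, and errors without mean zero are amplified only logarithmically. The players use this rule to follow the central path of a logarithmic barrier, which also supplies their exploration.

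### 1.1 Related Work

With access to the model, monotone mean-field games can be solved by fictitious play (Perrin et al., 2020) or mirror descent (Pérolat et al., 2022). Last-iterate results include Isobe et al. (2024) and a recent mirror-prox analysis (arXiv:2612.31259). Sample-based results for regularized monotone games include Zhang et al. (2023), Dong et al. (2025) and Yardim and He (2025).

Three works are closest to ours. Yardim et al. (2023) analyze $N$ independent learners on one trajectory. They obtain sample complexity $\widetilde O(\epsilon^{-2})$ and bias $O(N^{-1/2})$ for a regularized game under a contraction condition. Unlike us, they allow the transitions to depend on the population. Contraction is also used by Zaman et al. (2023) and Akbas et al. (2026). Yardim et al. (2025) treat independent learners in monotone games without states and reach a Nash gap of order $N^{-1/4}$. Hu and Zhang (2024) treat episodic monotone games with a learner that coordinates the players. Their Nash regret is $\widetilde O(M^{11/12}+MN^{-1/6})$, and $\widetilde O(M^{3/4}+MN^{-1/2})$ under strong monotonicity.

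For general games with independent chains, Etesami (2026) gives an uncoordinated single-trajectory method with $\widetilde O(\sqrt T)$ regret and asymptotic last-iterate convergence under variational stability. As in that work, we normalize observed rewards by a model occupancy, and we compare it with the true occupancy of the same policy. In two-player zero-sum matrix games, Fiegel et al. (2025) give a $t^{-1/3}$ last-iterate lower bound for uncoupled bandit learners. Hait et al. (2026) recover $t^{-1/2}$ when the opponent's actions are visible. Our rate relies on a large population and does not conflict with that lower bound.

Several of our tools are classical. The outer loop is short-step path following (Kojima et al., 1989), and the use of barrier geometry for bandit feedback goes back to Abernethy et al. (2008). The weights are those of discrete fractional integration (Lubich, 1986), whose slowly growing sum of squares is also exploited in private counting (Fichtenberger et al., 2023). The proof of our stability lemma uses a deterministic form of the refined basic coupling of Luo and Wang (2019). It is related to the transport bounds for fixed-point iterations of Bravo and Cominetti (2018). Recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024) also attains near-optimal residuals under noise, but its guarantee concerns a final output, not every point played.

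### 1.2 Contributions

- We prove that independent learners attain Nash gap $\widetilde O(t^{-1/2}+N^{-1/2})$ at all times (Theorem 11). We need no strong monotonicity, contraction, potential function or uniqueness of equilibrium.
- We prove a deterministic stability lemma for half-order gradient play under arbitrary bounded errors (Lemma 8).
- We extend the result to episodic games (Corollary 12). We also show that the exponent of $t$ is optimal and that the exponent of $N$ matches the exact mean-field equilibrium (Proposition 13).

### 1.3 Organization

Section 2 defines the game and Section 3 collects facts about occupancy measures. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 treats episodic games and lower bounds, Section 7 gives examples, and Section 8 concludes. The lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_z$ for a coordinate vector, and $\operatorname{sp}(\phi)=\max\phi-\min\phi$. The product $x\circ y$ and quotients of vectors are entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on the tuning constant $C_0$ of Section 4. In a vector identity, $O(\beta)$ denotes a vector of norm $\lesssim\beta$.

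## 2 Problem Formulation

The game has $N$ players and the following components.

- There are finite state and action sets $\mathcal S$ and $\mathcal A$. We put $\mathcal Z=\mathcal S\times\mathcal A$, $S=|\mathcal S|$ and $d=|\mathcal Z|$.
- At time $t$, player $i$ occupies a state–action pair $z_i^t$. The empirical distribution is $\hat m^t=\frac1N\sum_i\mathbf e_{z_i^t}$.
- The next state of player $i$ has law $P(\cdot\mid z_i^t)$.
- Its reward lies in $[0,1]$, has a law determined by $(z_i^t,\hat m^t)$, and has mean $r(z_i^t,\hat m^t)$. We write $r(m)=(r(z,m))_z\in[0,1]^d$.

Given the history and the current pairs, all rewards and next states are independent. The initial states are arbitrary.

**Assumption 1.** There is $L\ge1$ such that, for all distributions $m,m'$ on $\mathcal Z$,
$$\langle r(m)-r(m'),m-m'\rangle\le0,\qquad \|r(m)-r(m')\|\le L\|m-m'\|.$$

A *policy* $\pi(a\mid s)$ is a stationary rule that uses only the player's own state. Its transition matrix is $P_\pi$.

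**Assumption 2.** There is an integer $\kappa\ge1$ with two properties. For every policy $\pi$, any two rows of $P_\pi^\kappa$ are within total variation distance $1/2$. For every $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $\kappa$.

Thus $\kappa$ bounds the mixing time and the diameter. We do not require every policy to visit every state.

Let $V_i$ be the limit superior of player $i$'s expected average reward.

**Definition 1.** The Nash gap of a policy profile $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ is
$$\operatorname{Gap}(\boldsymbol\pi)=\max_i\ \sup_{\sigma}\ \big[V_i(\sigma,\boldsymbol\pi_{-i})-V_i(\boldsymbol\pi)\big],$$
where $\sigma$ ranges over all strategies, including those that observe the history of every player.

An *independent* learner uses only its own states, actions, rewards and private randomness. Our learners know $\mathcal S,\mathcal A,L,\kappa,N$, a horizon $T$ and a confidence level $\gamma\in(0,1)$, and they start at the same time. They know neither $P$ nor $r$, and they never observe $\hat m^t$.

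## 3 Preliminaries on Occupancy Measures and Central Points

### 3.1 Occupancy Measures

For a kernel $Q$, let $\mathcal K(Q)$ be the set of distributions $x$ on $\mathcal Z$ with $\sum_ax(s,a)=\sum_zx(z)Q(s\mid z)$ for all $s$. An *occupancy* of $\pi$ under $Q$ is an element of $\mathcal K(Q)$ of the form $\nu(s)\pi(a\mid s)$. Under $P$ it is unique, and we call it the *true occupancy*. The *policy of* a positive vector $x$ is $\pi(a\mid s)\propto x(s,a)$.

**Lemma 2.** Let $\rho_i$ be the true occupancy of $\pi_i$, and let $\bar\rho=\frac1N\sum_i\rho_i$. Then
$$\operatorname{Gap}(\boldsymbol\pi)\le\max_i\max_{x\in\mathcal K(P)}\langle r(\bar\rho),x-\rho_i\rangle+6L/\sqrt N .$$

Let $\mathcal N(Q)$ be the linear space of vectors
$$w^Q_{\theta,\phi}(s,a)=\theta+\phi(s)-\sum_{s'}Q(s'\mid s,a)\phi(s'),\qquad \theta\in\mathbb R,\ \phi\in\mathbb R^{\mathcal S}.$$
This is the row space of the equality constraints of $\mathcal K(Q)$, and $\langle w^Q_{\theta,\phi},x\rangle=\theta$ for every $x\in\mathcal K(Q)$. Put $\operatorname{err}_Q(z)=\|Q(\cdot\mid z)-P(\cdot\mid z)\|_1$. We call $Q$ *admissible* if $\operatorname{err}_Q(z)\le1/(4\kappa)$ for all $z$.

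**Lemma 3.** Let $Q$ be admissible.

(a) If $x$ and $\rho$ are occupancies of one policy under $Q$ and $P$, respectively, then $\|x-\rho\|_1\le2\kappa\langle x,\operatorname{err}_Q\rangle\le4\kappa\langle\rho,\operatorname{err}_Q\rangle$.

(b) If every entry of $w^Q_{\theta,\phi}$ is at least $-b$, then $\operatorname{sp}(\phi)\le2\kappa(\theta+b)$.

### 3.2 Central Points

The next quantity vanishes when $x$ maximizes $\langle f,x\rangle+\mu\sum_z\log x(z)$ over $\mathcal K(Q)$.

**Definition 4.** For $x\in\mathcal K(Q)$, $f\in[0,1]^d$ and $\mu>0$, the *centrality error* is
$$\lambda_Q(x,f,\mu)=\min_{w\in\mathcal N(Q)}\big\|x\circ(w-f)/\mu-\mathbf 1\big\|=\|\Pi(x\circ f+\mu\mathbf 1)\|/\mu,$$
where $\Pi$ is the orthogonal projection onto $(x\circ\mathcal N(Q))^\perp$. We also write $\bar\mu=\min\{\mu,1/d\}$.

**Lemma 5.** Let $Q$ be admissible, and fix $f\in[0,1]^d$ and $\mu>0$.

(a) If $\lambda_Q(x,f,\mu)\le1/2$, then $\max_{x'\in\mathcal K(Q)}\langle f,x'-x\rangle\le2d\mu$ and $\min_zx(z)\ge\bar\mu/(18\kappa)$.

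(b) If $\lambda_Q(x,f,\mu)$ and $\lambda_Q(x',f,\mu)$ are at most $1/10$, then $x\le\frac54x'$ entrywise.

(c) Let $x,\rho$ be as in Lemma 3(a). If one of $\lambda_Q(x,f,\mu)$ and $\lambda_P(\rho,f,\mu)$ is at most $1/2$, the other exceeds it by at most $23\kappa^2\langle x,\operatorname{err}_Q\rangle/\bar\mu$.

We call a profile *$\mu$-centered* if $\lambda_P(\rho_i,r(\bar\rho),\mu)\le\delta$ for all $i$, where $\delta=10^{-3}$. By Lemmas 2 and 5(a), it suffices to keep the profile centered while $\mu$ decreases.

## 4 An Independent Learning Algorithm

### 4.1 Half-Order Weights and Parameters

Let $a_j=\binom{2j}{j}4^{-j}$ for $j\ge0$, and let $c_j=a_{j-1}-a_j=a_{j-1}/(2j)$ for $j\ge1$. The $c_j$ are positive and decreasing, and they sum to one. Since $ja_j^2$ increases and $(j+1)a_j^2$ decreases,
$$\sum_{j>h}c_j=a_h,\qquad \frac1{2\sqrt h}\le a_h\le\frac1{\sqrt{h+1}}\qquad(h\ge1).\tag{1}$$
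For a sequence with $v_k=0$ for $k\le0$, define
$$(\mathsf Dv)_k=v_k-\sum_{j\ge1}c_jv_{k-j}.$$
We have $\sum_ja_jq^j=(1-q)^{-1/2}$ and $1-\sum_jc_jq^j=(1-q)^{1/2}$. Hence
$$v_k=\eta\sum_{0\le j<k}a_{k-1-j}G_j\ \text{ for all }k\quad\Longrightarrow\quad(\mathsf Dv)_k=\eta G_{k-1}\ \text{ for all }k\ge1.\tag{2}$$

For a sufficiently large universal constant $C_0$, set
$$\ell=\lceil C_0\log(2NTd/\gamma)\rceil,\qquad \eta=\frac1{L\ell^4},\qquad \mu_{\min}=\frac{L\ell^4}{\sqrt N}.$$
We assume $\mu_{\min}\le1/d$, since our bound is trivial otherwise. A stage with barrier weight $\mu\in[\mu_{\min},\ell]$ has parameters
$$\beta=\frac{\mu}{\ell^3},\qquad \varepsilon=\frac{\bar\mu}{L\kappa^2\ell^3},\qquad n=\Big\lceil\frac{dS\ell^8}{\varepsilon^2}\Big\rceil .$$
These are the tolerated payoff error, the tolerated model error and the length of a phase. They satisfy
$$L\kappa\varepsilon\le\beta,\quad \frac{L\ell}{\sqrt N}\le\beta,\quad \eta\mu\ell\le\beta,\quad \frac1{\sqrt n}\le\eta\beta,\quad \frac{\kappa^2\varepsilon}{\bar\mu}\le\ell^{-3},\quad \eta(\mu+L)\le\frac1{28}.\tag{3}$$

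### 4.2 Description of the Algorithm

Each player begins with a *start-up routine* in the style of Kearns and Singh (2002). Let $\varepsilon_0=1/(dL\kappa^2\ell^3)$ and $n_0=\lceil S\ell^2/\varepsilon_0^2\rceil$. A pair is *known* once it has been tried $n_0$ times, and $Q(\cdot\mid z)$ is then the empirical law of its first $n_0$ successors. The player makes $8dn_0$ attempts of $2\kappa+1$ steps each. In each attempt it follows a plan that maximizes, under the known rows of $Q$, the probability of trying an unknown pair. It then adopts the policy of the maximizer of $\sum_z\log x(z)$ over $\mathcal K(Q)$.

**Lemma 6.** With probability at least $1-\gamma/4$, the start-up routine produces an $\ell$-centered profile.

The remaining time is divided into *rounds* of $\kappa\ell+1$ steps. A player keeps one policy during a round. It records the last pair $z$, the reward $R$ received there, and the next state.

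---

**Algorithm 1: Half-order path following for player $i$**

Run the start-up routine to obtain $\pi_i$, and set $\mu=\ell$. Then repeat the following stage.

1. **Hold.** Play $\pi_i$ for $n$ rounds. Let $Q_i$ be the empirical kernel of these records, with uniform rows where there are no data. Let $y_i$ be the average of $R\,\mathbf e_z$ over the records. Compute an occupancy $x_i$ of $\pi_i$ under $Q_i$, and the orthogonal projection $\Pi_i$ onto $(x_i\circ\mathcal N(Q_i))^\perp$.

2. **Move.** Set $u_{i,0}=0$. For $k=0,\dots,n-1$, play the policy of $x_{i,k}=x_i\circ(\mathbf 1+u_{i,k})$ for one round. From its record compute
$$Y_{i,k}=\frac{R\,\mathbf e_z}{\mathbf 1+u_{i,k}},\qquad G_{i,k}=\Pi_i\Big[Y_{i,k}-y_i+\frac kn(y_i+\mu\mathbf 1)\Big]-\mu u_{i,k},$$
$$u_{i,k+1}=\eta\sum_{j=0}^ka_{k-j}G_{i,j}.$$

3. **Shrink.** Let $\pi_i$ be the policy of $x_{i,n}$, and replace $\mu$ by $\max\{\mu_{\min},\ \mu/(1+\delta/(4\sqrt d))\}$.

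---

The move phase approximates a Newton step for the barrier problem. The factor $k/n$ introduces the correction gradually. Since $u_{i,k}$ lies in the range of $\Pi_i$, we have $x_{i,k}\in\mathcal K(Q_i)$ whenever $\|u_{i,k}\|\le1/2$.

To make the algorithm well defined, a player *stops* updating if the start-up yields no positive vector, if $x_i$ has a zero entry, or if some $\|u_{i,k}\|$ exceeds $1/2$. With high probability no player ever stops.

## 5 Finite-Time Last-Iterate Guarantee

### 5.1 Sampling Noise

Given the past, the pairs recorded in a round have a joint law within total variation distance $N2^{-\ell}$ of the product of the current true occupancies. There are at most $T$ rounds. At a cost of $\gamma/4$ in probability, we may therefore analyze the *idealized process* in which this law is exactly the product. Throughout, we consider only rounds within the horizon.

Fix a round with true occupancies $\rho_i$, recorded pairs $z_i$ and empirical distribution $\hat m$. Put $f=r(\bar\rho)$, and take $u_i=0$ in a hold round. Then
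$$\frac{R_i\mathbf e_{z_i}}{\mathbf 1+u_i}=\frac{\rho_i\circ f}{\mathbf 1+u_i}+\zeta_i+\frac{(r(z_i,\hat m)-f(z_i))\,\mathbf e_{z_i}}{\mathbf 1+u_i},\tag{4}$$
where
$$\zeta_i=\frac{f(z_i)\mathbf e_{z_i}-\rho_i\circ f}{\mathbf 1+u_i}+\frac{(R_i-r(z_i,\hat m))\,\mathbf e_{z_i}}{\mathbf 1+u_i}.$$
We set $\zeta_i=0$ once any player has stopped. In a move phase, the accumulated noise of player $i$ is
$$\xi_{i,k}=\eta\sum_{0\le j<k}a_{k-1-j}\Pi_i\zeta_{i,j}.$$

**Lemma 7.** There is an event $\mathcal E$ of probability at least $1-\gamma/4$ on which the following hold until a player stops.

(a) In every round, $\|\hat m-\bar\rho\|\lesssim\sqrt{\ell/N}$. In particular, the last term of (4) is $O(\beta)$.

(b) In every hold phase and for every $i$, the average of $\zeta_i$ is $O(\sqrt{\ell/n})$. So is the difference between the empirical law $\hat q_i$ and the true law $q_i$ of the recorded transition $(z,s')$.

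(c) In every move phase and for all $i$ and $k$, we have $\|\xi_{i,k}\|\lesssim\eta\ell$ and $\|\frac1N\sum_ix_i\circ\xi_{i,k}\|\lesssim\eta\ell/\sqrt N$.

### 5.2 Main Analysis

The following deterministic lemma is the core of the proof. Think of $v_k$ as an iterate and $g_k$ as its residual. The hypotheses say that the update rule, Lipschitz continuity and monotonicity each hold up to an arbitrary error of size $B$.

**Lemma 8.** Let $v_0,\dots,v_K$ and $g_0,\dots,g_K$ lie in a Euclidean space, with $v_0=g_0=0$. Let $B>0$ and $0\le\eta\Lambda\le1/28$. Suppose that, for all $0\le k'<k\le K$:

(i) $\|(\mathsf Dv)_k+\eta g_{k-1}\|\le\eta B$;

(ii) $\|g_k-g_{k-1}\|\le\Lambda\|v_k-v_{k-1}\|+B$;

(iii) if $\|v_k-v_{k'}\|\ge\eta B\sqrt{k-k'}$, then $\langle g_k-g_{k'},v_k-v_{k'}\rangle\ge-B\|v_k-v_{k'}\|$.

Then $\|g_k\|\le110B(1+\log k)$ for $1\le k\le K$.

We apply this lemma to the whole population, which bounds a root mean square over the players. To pass to every single player, we need their local norms to be comparable, even though each has its own estimated kernel. This is part (c) of the next lemma.

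Within a stage, let $\rho_{i,k}$ be the true occupancy of the policy of $x_{i,k}$, let $\bar\rho_k$ be the average over $i$, and let $f_k=r(\bar\rho_k)$. The index $k=0$ refers to the profile of the hold phase.

**Lemma 9.** Suppose a stage starts from a $\mu$-centered profile. On $\mathcal E$, the following hold for all players $i,i'$.

(a) $Q_i$ is admissible, $x_i$ is positive, and $\langle x_i,\operatorname{err}_{Q_i}\rangle\le2\varepsilon$.

(b) $y_i=x_i\circ f_0+O(\beta)$, and $b_i:=\Pi_i(x_i\circ f_0+\mu\mathbf 1)$ satisfies $\|b_i\|\le2\delta\mu$.

(c) If $\|\omega\|_\infty\le1$, then $\|\Pi_i(x_i\circ\omega)\|\le2\|\Pi_{i'}(x_{i'}\circ\omega)\|+O(\beta)$.

Together, Lemmas 8 and 9 show that a move phase stays near the central path and ends closer to it than required.

**Lemma 10.** Suppose a stage starts from a $\mu$-centered profile. On $\mathcal E$, no player stops during the stage, and $\lambda_P(\rho_{i,k},f_k,\mu)\le3\delta$ for all $i$ and $k$. Moreover, $\lambda_P(\rho_{i,n},f_n,\mu)\le\delta/2$.

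Let $\boldsymbol\pi^t$ be the profile in use at time $t$. During the start-up routine we set $\operatorname{Gap}(\boldsymbol\pi^t)=1$.

**Theorem 11.** Let Assumptions 1 and 2 hold, and let every player run Algorithm 1. With probability at least $1-\gamma$, simultaneously for all $1\le t\le T$,
$$\operatorname{Gap}(\boldsymbol\pi^t)\ \lesssim\ \frac{L\,\kappa^{5/2}S^{1/2}d^{7/4}\,\ell^8}{\sqrt t}+\frac{L\,d\,\ell^4}{\sqrt N}.$$

**Proof.** With probability at least $1-\gamma$, the start-up succeeds, the process agrees with its idealization, and $\mathcal E$ holds. We work on this event.

The first stage starts centered by Lemma 6. Suppose a stage starts $\mu$-centered, and let $\mu'$ be the next weight. Then $1\le\mu/\mu'\le1+\delta/(4\sqrt d)$, so Lemma 10 gives
$$\lambda_P(\rho_{i,n},f_n,\mu')\le\frac{\mu}{\mu'}\cdot\frac\delta2+\Big(\frac\mu{\mu'}-1\Big)\sqrt d\le\delta .$$
Hence every stage starts centered. The gap never exceeds one, so Lemmas 2, 5(a) and 10 show that, throughout a stage of weight $\mu$,
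$$\operatorname{Gap}(\boldsymbol\pi^t)\le2d\bar\mu+6L/\sqrt N.\tag{5}$$
If $\mu=\mu_{\min}$, this proves the claim.

Otherwise, at most $O(\sqrt d\,\ell)$ stages have begun by time $t$. None is longer than the current one, which lasts
$$2n(\kappa\ell+1)\lesssim dSL^2\kappa^5\ell^{15}/\bar\mu^2$$
steps. The length of the start-up obeys the same bound. Therefore $t\lesssim d^{3/2}SL^2\kappa^5\ell^{16}/\bar\mu^2$. Solving for $\bar\mu$ and substituting in (5) proves the claim. During the start-up, the same inequality holds with $\bar\mu=1/d$, which again gives the stated bound. ∎

## 6 Episodic Games and Lower Bounds

An episodic game has $H$ steps, a state set for each step, and unknown kernels and initial law. The reward $r_h$ at step $h$ is an $L$-Lipschitz function of the empirical distribution at that step. Monotonicity means that $\sum_h\langle r_h(m_h)-r_h(m_h'),m_h-m_h'\rangle\le0$. The Nash gap refers to the total reward of an episode, and the *Nash regret* is the sum of the gaps of the profiles played. Let $d$ count the state–action pairs of all steps.

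**Corollary 12.** Suppose that each state of each step is reached with probability at least $p>0$ under some policy. Then independent learners that know $p$ achieve, with probability at least $1-\gamma$, Nash gap $\widetilde O(e^{-1/2}+N^{-1/2})$ in every episode $e\le M$. Their Nash regret is thus $\widetilde O(\sqrt M+M/\sqrt N)$. The hidden factors are polynomial in $d$, $H$, $L$, $1/p$ and $\log(NM/\gamma)$.

**Proof.** Join the steps into one chain that returns to the initial law after step $H$. Its diameter is at most $\kappa=\lceil2H/p\rceil$. Normalize occupancies and empirical distributions so that each step has mass $1/H$. On such vectors the reward map is monotone and $HL$-Lipschitz, and our proofs evaluate it only on such vectors.

Mixing was used in three places.

First, it gave inequality (6) in the proof of Lemma 3. Here $\frac1H\sum_{j=H}^{2H-1}P_\pi^j$ has identical rows. A row vector $\psi$ with zero sum therefore equals $\frac1H\sum_{j=H}^{2H-1}(\psi-\psi P_\pi^j)$. Hence $\|\psi\|_1\le2H\|\psi-\psi P_\pi\|_1$, and (6) holds.

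Second, it gave the idealized process. Pad the start-up to a whole number of episodes and let a round be two episodes. Each player records a privately and uniformly chosen step of the first episode, with its successor. The records then have exactly the product law, and $\hat m$ is an average of $N$ independent probability vectors with mean $\bar\rho$. Lemma 7 holds with the same proof, revealing a player's whole episode together with $z_i$.

Third, it was used in Lemma 2. That proof now applies to a single episode, without limits. Theorem 11 follows, with the gap multiplied by $H$. ∎

A *mean-field equilibrium* is a policy whose true occupancy $\rho$ maximizes $\langle r(\rho),\cdot\rangle$ over $\mathcal K(P)$.

**Proposition 13.** Consider games with one state and two actions that satisfy Assumption 1 with $L=1$.

(a) For every independent learning algorithm and all $N$ and $t$, some such game has $\mathbb E\operatorname{Gap}(\boldsymbol\pi^t)\ge1/(32\sqrt t)$.

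(b) Some such game has a unique mean-field equilibrium, and the profile in which all players use it has gap $\gtrsim N^{-1/2}$.

**Proof.** (a) Let the rewards be Bernoulli and independent of the population. Action 2 has mean $1/2$. Action 1 has mean $1/2+\alpha$ in one game and $1/2-\alpha$ in the other, where $\alpha=1/(8\sqrt t)$. The two laws of player 1's history have relative entropy at most $16\alpha^2t=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. The probabilities of the inferior action in the two games thus sum to at least $1/2$, and one game has expected gap at least $\alpha/4$.

(b) Take $r(2,m)=\frac12$ and $r(1,m)=\frac12-\frac14(m_1-\frac12)-\frac14(m_1-\frac12)^+$. The unique equilibrium has $m_1=1/2$. A player who chooses action 1 faces $\hat m_1=(1+\mathrm{Bin}(N-1,\frac12))/N$. Its expected reward is at most $\frac12-\frac14\mathbb E(\hat m_1-\frac12)^+$, and $\mathbb E(\hat m_1-\frac12)^+\gtrsim N^{-1/2}$. Always choosing action 2 therefore gains $\gtrsim N^{-1/2}$. ∎

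Part (b) concerns the mean-field approximation. We do not claim that every algorithm must incur the $N^{-1/2}$ term.

## 7 Applications

After an affine rescaling, Assumption 1 covers all rewards of the form
$$r(m)=r_0-W^\top\varphi(Wm)+Jm .$$
Here $W$ records the resources used by each state–action pair, $\varphi$ applies a nondecreasing Lipschitz price to each resource, and $J$ is skew-symmetric. The price term describes road congestion or charging at a demand-dependent tariff. It is typically not strongly monotone, because many different behaviors create the same load. The last term describes zero-sum contests between randomly matched players, and in general it rules out a potential function. Theorem 11 applies to any combination of the two.

## 8 Conclusion

In a monotone mean-field game, players who observe only their own trajectories can approach equilibrium at the single-agent rate $t^{-1/2}$, at all times, down to the accuracy of the mean-field approximation. The proof combines the cancellation of individual noise across the population with the robustness of half-order gradient play. We have not optimized the powers of $d$, $\kappa$ and $\ell$. It remains open whether the common clock and the diameter bound can be removed, and what the best rate is when $t$ is much larger than $N$.

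## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Lemma 2

Let player $i$ use any strategy. The other chains are unaffected and mutually independent, and their laws converge to their true occupancies. Hence
$$\limsup_t\mathbb E\|\hat m^t-\bar\rho\|\le N^{-1/2}+\sqrt2/N\le3/\sqrt N .$$
Replacing $r(\hat m^t)$ by the fixed vector $r(\bar\rho)$ therefore changes $V_i$ by at most $3L/\sqrt N$. Every limit point of player $i$'s expected state–action frequencies lies in $\mathcal K(P)$, and under $\pi_i$ the limit is $\rho_i$. Apply this to the deviation and to $\pi_i$. ∎

### A.2 Proof of Lemma 3

(a) A row vector $\psi$ with zero sum satisfies $\|\psi P_\pi^\kappa\|_1\le\frac12\|\psi\|_1$. Thus
$$\|\psi\|_1\le2\|\psi-\psi P_\pi^\kappa\|_1\le2\kappa\|\psi-\psi P_\pi\|_1.\tag{6}$$
Let $\hat\nu$ and $\nu$ be the state marginals of $x$ and $\rho$, and take $\psi=\hat\nu-\nu$. Then $\|\psi\|_1=\|x-\rho\|_1$. Moreover, $\psi-\psi P_\pi=\hat\nu(Q_\pi-P_\pi)$ has $\ell_1$ norm at most $\langle x,\operatorname{err}_Q\rangle$. This proves the first inequality. The second follows from
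$$\langle x,\operatorname{err}_Q\rangle\le\langle\rho,\operatorname{err}_Q\rangle+\frac{\|x-\rho\|_1}{4\kappa}\le\langle\rho,\operatorname{err}_Q\rangle+\frac12\langle x,\operatorname{err}_Q\rangle .$$

(b) Pairing $w^Q_{\theta,\phi}$ with an element of $\mathcal K(Q)$ shows that $\theta+b\ge0$. Under $P$, the expected one-step increase of $\phi$ is at most $\theta+b+\operatorname{sp}(\phi)/(8\kappa)$, whatever the action. Travel from a minimizer of $\phi$ to a maximizer in expected time at most $\kappa$. Optional stopping gives $\operatorname{sp}(\phi)\le\kappa(\theta+b)+\operatorname{sp}(\phi)/8$. ∎

### A.3 Proof of Lemma 5

(a) Let $w=w^Q_{\theta,\phi}$ attain the minimum. Each entry of $x\circ(w-f)$ lies in $[\mu/2,3\mu/2]$, so $w\ge f\ge0$. For $x'\in\mathcal K(Q)$,
$$\langle f,x'\rangle\le\theta=\langle w,x\rangle\le\langle f,x\rangle+2d\mu .$$
Since $\mu/\bar\mu=\max\{1,d\mu\}$, this and Lemma 3(b) give
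$$0\le\theta\le3\mu/\bar\mu,\qquad \operatorname{sp}(\phi)\le6\kappa\mu/\bar\mu.\tag{7}$$
Thus $w-f\le9\kappa\mu/\bar\mu$ entrywise, and the lower bound on $x$ follows.

(b) Write $w-f=\mu(\mathbf 1+p)/x$ and $w'-f=\mu(\mathbf 1+p')/x'$, with $w,w'\in\mathcal N(Q)$ and $\|p\|,\|p'\|\le1/10$. Put $\chi=x/x'$. The identity $\langle w-w',x-x'\rangle=0$ reads
$$\sum_z\big(\chi(z)+1/\chi(z)-2\big)=\langle p,\mathbf 1-\mathbf 1/\chi\rangle-\langle p',\chi-\mathbf 1\rangle .$$
Let $y(z)=\max\{\chi(z),1/\chi(z)\}-1$. The left side equals $\sum_zy(z)^2/(1+y(z))$, which is at least $\|y\|^2/(1+\|y\|)$. The right side is at most $\|y\|/5$. Hence $\|y\|\le1/4$.

(c) Take $(\theta,\phi)$ attaining a centrality error that is at most $1/2$. It satisfies (7). With this pair,
$$x\circ(w^Q-f)-\rho\circ(w^P-f)=(x-\rho)\circ(w^P-f)+x\circ(w^Q-w^P).$$
We have $\|w^P-f\|_\infty\le10\kappa\mu/\bar\mu$ and $|w^Q-w^P|\le\frac12\operatorname{sp}(\phi)\operatorname{err}_Q$. By Lemma 3(a), the right side has norm at most $23\kappa^2\langle x,\operatorname{err}_Q\rangle\mu/\bar\mu$. Divide by $\mu$. ∎

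## Appendix B. Omitted Proofs for Section 4

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $X_j$ are martingale differences in a Euclidean space and $\|X_j\|\le B_j$ for constants $B_j$, then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>\Big(2\ell\sum_jB_j^2\Big)^{1/2}\Big)\le2e^{-\ell}.\tag{8}$$

### B.1 Proof of Lemma 6

The successive successors of a pair $z$ can be realized as an i.i.d. sequence with law $P(\cdot\mid z)$. By (8), outside an event of probability $2Nde^{-\ell}$, every row estimate has $\ell_1$ error $O(\sqrt{S\ell/n_0})\le\varepsilon_0$.

Suppose some pair is unknown and the known rows have this accuracy. By Assumption 2 and Markov's inequality, some plan tries an unknown pair during the attempt with probability at least $1/2$. For any plan, this probability depends only on the known rows, and estimating them changes it by at most $\kappa\varepsilon_0\le1/8$. Each attempt therefore succeeds with conditional probability at least $1/4$. All pairs are known after at most $dn_0$ successes. By a Chernoff bound, $8dn_0$ attempts suffice for every player except with probability $Ne^{-dn_0/4}$. The two failure probabilities sum to at most $\gamma/4$.

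The resulting $Q$ is admissible. No nonempty proper set of states is closed under all actions of $Q$, since the indicator of its complement would contradict Lemma 3(b) with $\theta=b=0$. The uniform policy thus has a positive occupancy, so the maximizer $x$ is positive. Its optimality condition is $\mathbf 1/x\in\mathcal N(Q)$. Taking $w=\ell\,\mathbf 1/x$ gives $\lambda_Q(x,f,\ell)\le1/\ell$ for every $f\in[0,1]^d$. By Lemma 5(c), the true occupancy has centrality error at most $1/\ell+23\kappa^2d\varepsilon_0\le\delta$. ∎

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Lemma 7

In each round, reveal $z_1,\dots,z_N$ one at a time, then $R_1,\dots,R_N$ one at a time, and then the next states. The two terms of each $\zeta_i$ are martingale differences of norm at most 4. So are the centered indicator vectors of the recorded pairs and transitions, the latter from round to round. Parts (a) and (b) follow from (8). The last term of (4) has norm at most $2L\|\hat m-\bar\rho\|$, which is $O(\beta)$ by (3).

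For (c), $x_i$ and $\Pi_i$ are fixed before the move phase, and neither $\Pi_i$ nor multiplication by $x_i$ increases norms. By (1), $\sum_{j<k}a_j^2\le1+\log T\le\ell$. The sum of squared increment bounds is therefore $O(\eta^2\ell)$ for $\xi_{i,k}$ and $O(\eta^2\ell/N)$ for the population average. We have used (8) $O(NT)$ times, and a union bound finishes the proof. ∎

### C.2 Proof of Lemma 8

Define
$$M=\max_{0\le k'<k\le K}\frac{\|v_k-v_{k'}\|}{\sqrt{k-k'}} .$$
With $v_k=0$ for $k<0$, the bound $\|v_k-v_{k'}\|\le M\sqrt{k-k'}$ holds for all integers $k'<k\le K$. By (i) and (ii),
$$\|(\mathsf Dv)_k+\eta g_k\|\le\eta(2B+\Lambda M)\qquad(0\le k\le K).\tag{9}$$

We claim that $M\le70\eta B$. Assume $M\ge\eta B$, and let the maximum be attained at $k$ and $k'=k-h$. Put $\Delta_j=v_{k-j}-v_{k-j-h}$, so that $\|\Delta_0\|=M\sqrt h$ and
$$(\mathsf Dv)_k-(\mathsf Dv)_{k-h}=\Delta_0-\sum_{j\ge1}c_j\Delta_j .$$
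Take the inner product with $\Delta_0/\|\Delta_0\|$. By (9) and (iii),
$$M\sqrt h\le\Big\|\sum_{j\ge1}c_j\Delta_j\Big\|+\eta(5B+2\Lambda M).\tag{10}$$

The triangle inequality bounds the sum by $M\sqrt h$. We improve on this by joining adjacent increments. Let
$$\tilde c_j=c_j-\tfrac12c_{j+h}-\tfrac12c_j\mathbf 1\{j>h\}.$$
These weights are nonnegative because $c_j$ decreases, and they sum to $1-a_h$ by (1). Moreover,
$$\sum_{j\ge1}c_j\Delta_j=\sum_{j\ge1}\tilde c_j\Delta_j+\frac12\sum_{j\ge1}c_{j+h}(\Delta_j+\Delta_{j+h}).$$
The vector $\Delta_j+\Delta_{j+h}=v_{k-j}-v_{k-j-2h}$ has norm at most $M\sqrt{2h}$. Using $a_h\sqrt h\ge1/2$, we obtain
$$\Big\|\sum_{j\ge1}c_j\Delta_j\Big\|\le M\sqrt h-\Big(1-\frac1{\sqrt2}\Big)Ma_h\sqrt h\le M\sqrt h-\frac M7 .$$
With (10) and $\eta\Lambda\le1/28$, this gives $M/7\le5\eta B+M/14$, which proves the claim.

Finally, $(\mathsf Dv)_k=\sum_{j\ge1}c_j(v_k-v_{k-j})$ and $c_j\sqrt j\le1/(2j)$. Hence, for every $1\le k\le K$,
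$$\|(\mathsf Dv)_k\|\le M\Big(\sum_{j\le k}\frac1{2j}+a_k\sqrt k\Big)\le M\Big(\frac32+\frac12\log k\Big).$$
By (9), $\|g_k\|\le105B+35B\log k+2B+\frac52B\le110B(1+\log k)$. ∎

### C.3 Proof of Lemma 9

Write $\rho_i=\rho_{i,0}$ and $\operatorname{err}_i=\operatorname{err}_{Q_i}$.

(a) Let $\hat\rho_i$ be the $z$-marginal of $\hat q_i$. Then
$$\rho_i(z)(Q_i-P)(s'\mid z)=(\rho_i-\hat\rho_i)(z)\,Q_i(s'\mid z)+(\hat q_i-q_i)(z,s').$$
Thus $\langle\rho_i,\operatorname{err}_i\rangle\le2\|\hat q_i-q_i\|_1\lesssim\sqrt{dS\ell/n}$, which gives $\langle\rho_i,\operatorname{err}_i\rangle\le\varepsilon$ for large $C_0$. Lemma 5(a) gives $\rho_i\ge\bar\mu/(18\kappa)$. Hence $\operatorname{err}_i\le18\kappa\varepsilon/\bar\mu\le1/(4\kappa)$ by (3).

Lemma 3(a) now gives $\langle x_i,\operatorname{err}_i\rangle\le2\varepsilon$ and $\|x_i-\rho_i\|_1\le4\kappa\varepsilon$. It follows that $x_i(z)/\rho_i(z)=1+O(\ell^{-3})$. With Lemma 5(b), applied under $P$, this yields
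$$\min_zx_i(z)\gtrsim\bar\mu/\kappa,\qquad x_i\le\tfrac32x_{i'}.\tag{11}$$

(b) Average (4) over the hold phase. Lemma 7 and (3) give $y_i=\rho_i\circ f_0+O(\beta)=x_i\circ f_0+O(\beta)$. By Lemma 5(c), $\|b_i\|/\mu=\lambda_{Q_i}(x_i,f_0,\mu)\le\delta+O(\ell^{-3})\le2\delta$.

(c) Let $p=\Pi_{i'}(x_{i'}\circ\omega)$. Then $\omega=w+p/x_{i'}$ for some $w=w^{Q_{i'}}_{\theta,\phi}$. By (11), $\|w\|_\infty\lesssim1+\kappa\|p\|/\bar\mu$. Since $\theta\le\|w\|_\infty$, Lemma 3(b) gives $\operatorname{sp}(\phi)\le4\kappa\|w\|_\infty$. The projection $\Pi_i$ annihilates $x_i\circ w^{Q_i}_{\theta,\phi}$. Therefore, by (11) and part (a),
$$\begin{aligned}\|\Pi_i(x_i\circ\omega)\|&\le\|x_i\circ p/x_{i'}\|+\operatorname{sp}(\phi)\,\langle x_i,\operatorname{err}_i+\operatorname{err}_{i'}\rangle\\&\le\tfrac32\|p\|+O\big(\kappa\varepsilon+\kappa^2\varepsilon\|p\|/\bar\mu\big).\end{aligned}$$
The claim follows from (3). ∎

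### C.4 Proof of Lemma 10

We show by induction that $\|u_{i,k}\|\le11\delta$ for all $i$. This holds at $k=0$. Suppose it holds for all $k<K$, where $1\le K\le n$. Lemma 9(b) gives $\|G_{i,K-1}\|\lesssim1+\mu\lesssim\ell$. By (2), $\|u_{i,K}\|\le11\delta+O(\eta\ell)\le1/2$. So no player stops, and $x_{i,k}$, $\rho_{i,k}$ and $f_k$ are defined for all $k\le K$. Lemmas 3(a) and 9(a) give
$$\|x_{i,k}-\rho_{i,k}\|_1\le6\kappa\varepsilon\le6\beta/L.\tag{12}$$

**Step 1: Removing the noise.** For $0\le k\le K$, define
$$v_{i,k}=u_{i,k}-\xi_{i,k},\qquad g_{i,k}=\mu v_{i,k}-\Pi_i\big(x_i\circ(f_k-f_0)\big)-\frac kn\,b_i .$$
Both lie in the range of $\Pi_i$, and both vanish at $k=0$. By (4), (12) and Lemma 7(a), $Y_{i,k}=x_i\circ f_k+\zeta_{i,k}+O(\beta)$ for $k<K$. By Lemma 7(c) and (3), $\mu\xi_{i,k}=O(\beta)$. With Lemma 9(b), this gives $G_{i,k}=-g_{i,k}+\Pi_i\zeta_{i,k}+O(\beta)$. Hence, by (2),
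$$(\mathsf Dv_i)_k+\eta g_{i,k-1}=O(\eta\beta)\qquad(1\le k\le K).\tag{13}$$

**Step 2: The population.** Regard $v_k=(v_{i,k})_i$ and $g_k=(g_{i,k})_i$ as vectors with the inner product $\langle v,v'\rangle_N=\frac1N\sum_i\langle v_i,v_i'\rangle$. Let $\bar v_k=\frac1N\sum_ix_i\circ v_{i,k}$. Fix $0\le k'<k\le K$ and put $h=k-k'$. Let $\Delta$ denote the increment from $k'$ to $k$, and note that $\|\Delta\bar v\|\le\|\Delta v\|_N$.

By (12), Lemma 7(c) and (3), we have $\|\Delta\bar\rho-\Delta\bar v\|\le\alpha$ for some $\alpha=O(\beta/L)$. This is where the individual noise cancels. Lipschitz continuity gives
$$\|\Delta f\|\le L(\|\Delta\bar v\|+\alpha).\tag{14}$$
Monotonicity gives $\langle\Delta f,\Delta\bar v\rangle\le\alpha\|\Delta f\|$. Combining this with the Cauchy–Schwarz inequality and (14),
$$\langle\Delta f,\Delta\bar v\rangle\le\|\Delta f\|\min\{\alpha,\|\Delta\bar v\|\}\le2L\alpha\|\Delta\bar v\|.$$
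Since $\Delta v_i$ lies in the range of $\Pi_i$, we have $\frac1N\sum_i\langle\Pi_i(x_i\circ\Delta f),\Delta v_i\rangle=\langle\Delta f,\Delta\bar v\rangle$. Therefore
$$\langle\Delta g,\Delta v\rangle_N\ge\|\Delta v\|_N\Big(\mu\|\Delta v\|_N-2\delta\mu\frac hn-O(\beta)\Big).\tag{15}$$
By (3),
$$h/n\le\sqrt{h/n}\le\eta\beta\sqrt h,\qquad \mu/n\le\beta.\tag{16}$$

Lemma 8 now applies with $\Lambda=\mu+L$ and $B$ a large constant multiple of $\beta$. Hypothesis (i) is (13), hypothesis (ii) follows from (14) and (16), and hypothesis (iii) follows from (15) and (16). We conclude that $\|g_k\|_N\lesssim\beta\ell$ for all $k\le K$.

**Step 3: Each player.** Inserting this bound in (15) gives $\mu\|\Delta v\|_N\le2\delta\mu h/n+O(\beta\ell)$. By the definition of $g$, the root mean square over $i$ of $\|\Pi_i(x_i\circ\Delta f)\|$ is then at most $4\delta\mu h/n+O(\beta\ell)$. At least one player satisfies this bound. Since $\|\Delta f\|_\infty\le1$, Lemma 9(c) gives
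$$\|\Pi_i(x_i\circ\Delta f)\|\le8\delta\mu h/n+O(\beta\ell)\qquad\text{for every }i.$$
Consequently,
$$\|\Delta g_i-\mu\Delta v_i\|\le10\delta\mu h/n+O(\beta\ell).\tag{17}$$

By (13), (16) and (17), Lemma 8 applies to each pair $(v_i,g_i)$ separately, with $\Lambda=\mu$ and $B$ a large constant multiple of $\beta\ell$. Thus
$$\|g_{i,k}\|\lesssim\beta\ell^2=\mu/\ell .$$
Taking $k'=0$ in (17) gives $\|v_{i,K}\|\le10\delta+O(1/\ell)$. Since $\|\xi_{i,K}\|\lesssim\ell^{-3}$, we get $\|u_{i,K}\|\le11\delta$ for large $C_0$. This completes the induction.

**Step 4: Centrality.** Fix $i$ and $k$, and write $u=u_{i,k}$. The definitions of $b_i$ and $g_{i,k}$ give
$$\Pi_i(x_i\circ f_k+\mu\mathbf 1)=\mu u+p,\qquad p=\Big(1-\frac kn\Big)b_i-g_{i,k}-\mu\xi_{i,k}.$$
Hence some $w\in\mathcal N(Q_i)$ satisfies $x_i\circ(w-f_k)=\mu(\mathbf 1-u)-p$. Multiplying entrywise by $(\mathbf 1+u)/\mu$ yields
$$x_{i,k}\circ(w-f_k)/\mu-\mathbf 1=-u\circ u-(\mathbf 1+u)\circ p/\mu .$$
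Here $\|u\circ u\|\le121\delta^2\le\delta/8$, $\|\mathbf 1+u\|_\infty\le5/4$, and $\|p\|/\mu\le2\delta(1-k/n)+O(1/\ell)$. By Lemma 5(c) and (3), passing from $(Q_i,x_{i,k})$ to $(P,\rho_{i,k})$ adds $O(\ell^{-3})$. Therefore
$$\lambda_P(\rho_{i,k},f_k,\mu)\le\frac\delta8+\frac{5\delta}2\Big(1-\frac kn\Big)+O(1/\ell).$$
For large $C_0$, this is at most $3\delta$ for every $k$, and at most $\delta/2$ for $k=n$. ∎
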